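\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{claim}{Claim}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\intr}{int}

\title{A Short Proof of the Navigation Property in Trap-Free 3-D Workspaces with Spherical and Cylindrical Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lang and Rimon assert that two Koditschek--Rimon potentials are navigation functions, for a large tuning parameter, in a spherical room whose spherical and cylindrical obstacles are disjoint or meet in pairs. This note gives a short, self-contained argument based on one inequality for the multipliers of a logarithmic barrier. When the obstacles meet neither each other nor the wall, it proves the assertion with an explicit threshold. When they do meet, the assertion is false as stated, and we give two counterexamples. We prove it, for workspaces without triple points or tangencies, under one added hypothesis: the intersection curves carry no \emph{traps}. This hypothesis is necessary for almost every target. It holds for every target at ball--ball and ball--wall intersections, at right-angle joints of equal cylinders, and where a cylinder enters a ball or the wall centrally enough.
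\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A robot that descends the gradient of a potential needs that potential to keep it off the obstacles and to offer no stable resting place except the target. Koditschek and Rimon~\cite{KR} called such a potential a \emph{navigation function}. Two properties are required:
\begin{enumerate}[topsep=2pt,itemsep=2pt]
\item \textbf{Polarity}: the target is a non-degenerate minimum, and every other interior critical point is a non-degenerate saddle.
\item \textbf{Admissibility}: the potential equals $1$ on the boundary of the free space and is smaller inside.
\end{enumerate}
The main result of Lang and Rimon~\cite[Section~3]{LR} is that two explicit potentials have these properties among balls and capped cylinders, once a tuning parameter $k$ is large. Certain pairwise intersections are permitted. Their proof splits the free space into five regions, expands the Hessian of a product of obstacle functions, maximizes an auxiliary function over a shell around each obstacle, and combines several thresholds. It refers to earlier work for the region near the wall and for non-degeneracy.

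\textbf{Related literature.}
That scheme goes back to the treatment of sphere worlds in~\cite{KR}. Filippidis and Kyriakopoulos made the sphere-world threshold computable~\cite{FK11} and gave curvature conditions for more general surfaces~\cite{FK12,FK13}. Our trap condition is a curvature condition of the same kind. Paternain, Koditschek and Ribeiro~\cite{PKR} treat disjoint strongly convex obstacles, a class that excludes cylinders.

The approach taken here is borrowed from barrier methods in optimization~\cite{FM,FGW}. The multiplier estimates, the splitting of the Hessian, and the persistence of strict constrained minima are classical there, and we prove the versions we need. Logarithmic barriers are used for navigation in~\cite{PR}. Claim~\ref{cl:key} is a stronger form of the inequality $Q_i<0$ of~\cite{LR}, which originates in~\cite{KR}. Testing the Hessian along the cross product of two normals is taken from~\cite{LR}.

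\textbf{Scope and contributions.}
After taking logarithms, each obstacle contributes one term to the gradient and one to the Hessian. The proof then rests on one fact: as $k\to\infty$, the multipliers of the obstacles near a critical point add up to more than $2$. No result from the navigation literature is used. We obtain:
\begin{itemize}[topsep=2pt,itemsep=2pt]
\item for obstacles disjoint from each other and from the wall, a single eigenvalue computation that replaces the separate regions and the non-degeneracy argument, and gives an explicit $k$;
\item for pairwise intersections that are transversal or right-angle joints, polarity for all large $k$ provided there is no trap, together with families of intersections that never have traps;
\item two workspaces permitted in~\cite{LR} that have a spurious minimum for all large $k$, and a proof that the trap hypothesis is necessary for almost every target.
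\end{itemize}
Thus the statement of~\cite{LR} for intersecting obstacles is not proved verbatim, because it is false. It is proved whenever it is true, apart from a null set of borderline targets in workspaces outside the families just mentioned.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:proof} proves polarity. Section~\ref{sec:traps} shows that the added hypothesis is needed, and Section~\ref{sec:concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The 3-D Model Workspace}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The room is $\W=\{x\in\mathbb{R}^3:\|x\|\le r_0\}$. For $i=1,\dots,m$, obstacle $i$ is the set of points within distance $r_i>0$ of a \emph{core} $S_i$. The core of a ball is a point. The core of a cylinder is a segment or a line, with unit direction $v_i$. Let $\pi_i(x)$ be the point of $S_i$ nearest to $x$, and put
\begin{equation*}
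n_0=-x,\quad \beta_0=r_0^2-\|x\|^2,\qquad\quad n_i=x-\pi_i(x),\quad \beta_i=\|n_i\|^2-r_i^2\quad(i\ge1).
\end{equation*}
These are the obstacle functions of~\cite{LR}. The free space is $\F=\{\beta_0\ge0,\dots,\beta_m\ge0\}$, and its interior is given by the strict inequalities.

Each $\beta_i$ is $C^1$, with $\nabla\beta_i=2n_i$. It is quadratic on each of at most three closed \emph{pieces} of space: a capped cylinder has a barrel piece and two cap pieces, separated by two \emph{seam} planes. On a piece, $D^2\beta_i=2P_i$, where
\begin{equation*}
P_0=-I,\qquad P_i=I\ \text{ (ball or cap)},\qquad P_i=I-v_iv_i^T\ \text{ (barrel)}.
\end{equation*}
On a barrel $n_i\perp v_i$, so $P_in_i=n_i$ for all $i\ge1$.

A \emph{crease point} is a point of $\F$ where two functions $\beta_i,\beta_j$ vanish; one of them may be $\beta_0$. It is \emph{transversal} if $n_i$ and $n_j$ are linearly independent there. Two cylinders form a \emph{right-angle joint} if their radii are equal and their cores meet at a right angle. Following the exclusion of triple points and tangencies in~\cite{LR}, we call the workspace \emph{valid} if
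\begin{enumerate}[topsep=2pt,itemsep=2pt]
\item no three of $\beta_0,\dots,\beta_m$ vanish at one point of $\F$;
\item every crease point is transversal, unless its two surfaces form a right-angle joint.
\end{enumerate}
In a valid workspace, every $x\in\partial\F$ has an \emph{inward vector} $z$, meaning that $n_i\cdot z>0$ whenever $\beta_i(x)=0$. This is clear when the normals are independent. At a joint whose cores meet at $o$, take $z=x-o$: the nearest-point property gives $n_i\cdot(x-o)\ge\|n_i\|^2$. In particular, every boundary point is a limit of interior points.

\subsection{The Navigation Functions}
Fix a target $p_d\in\intr\F$. Write $w=x-p_d$, $\gamma_d=\|w\|^2$ and $\beta=\prod_{i=0}^m\beta_i$. The two potentials of~\cite{LR} are
\begin{equation*}
\varphi=\frac{\gamma_d}{(\gamma_d^k+\beta)^{1/k}},\qquad \psi=\frac{\gamma_d}{\gamma_d+\beta^{1/k}} .
\end{equation*}
A critical point is a \emph{non-degenerate saddle} if its Hessian is nonsingular and indefinite. On a seam the potentials need not be $C^2$, and we require this for every choice of pieces containing the point. Such a point is still not a local minimum. Indeed, the barrel formula measures distance to the whole axis, so it never exceeds $\beta_i$. Using it gives a smooth function that has a saddle at the point and touches the potential there from above.

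\subsection{Gradient and Hessian}
On $\intr\F\setminus\{p_d\}$ let
\begin{equation*}
f=k\log\gamma_d-\sum_{i=0}^m\log\beta_i,\qquad \lambda_i=\frac{\gamma_d}{k\beta_i}>0 .
\end{equation*}
Then $\varphi=(1+e^{-f})^{-1/k}$ and $\psi=(1+e^{-f/k})^{-1}$. Both have positive derivative with respect to $f$, so all three functions have the same critical points, of the same types. Differentiating $f$ shows that $x$ is critical exactly when
\begin{equation}
w=\sum_{i=0}^m\lambda_in_i .
\label{eq:grad}
\end{equation}
Differentiating again, and writing $\hat w=w/\|w\|$, gives
\begin{equation}
H\triangleq\frac{\gamma_d}{2k}D^2f=I-2\hat w\hat w^T+\sum_{i=0}^m\lambda_i\Big(\frac{2n_in_i^T}{\beta_i}-P_i\Big).
\label{eq:hess}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Target Is the Unique Minimum}
\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
At a transversal crease point of surfaces $i$ and $j$, let $u$ be a unit vector orthogonal to $n_i$ and $n_j$, and put $\kappa_l=u^TP_lu$. The point is a \emph{trap} for $p_d$ if, for some choice of pieces containing it,
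\begin{equation}
w=\mu_in_i+\mu_jn_j\quad\text{with}\quad \mu_i\ge0,\quad\mu_j\ge0,\quad \mu_i\kappa_i+\mu_j\kappa_j\le1 .
\label{eq:trap}
\end{equation}
These are the usual first- and second-order necessary conditions for the distance to the target to have a local minimum on $\F$ at that point. They do not involve $k$.

Let $L$ be an upper bound for $\|w\|,\|n_0\|,\dots,\|n_m\|$ on $\W$. If every core meets $\W$, one may take $L=2r_0$.

\begin{theorem}
In a valid workspace with target $p_d\in\intr\F$, the functions $\varphi$ and $\psi$ are admissible for every $k$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)},topsep=2pt,itemsep=2pt]
\item Suppose there are no crease points. Choose $0<\delta\le\min_i\beta_i(p_d)$ so that no two $\beta_i$ are below $\delta$ at the same point of $\F$. Then $\varphi$ and $\psi$ are polar whenever
\begin{equation}
k\ge 7(m+1)L^4/\delta^2 .
\label{eq:k}
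\end{equation}
\item If $p_d$ has no trap, then $\varphi$ and $\psi$ are polar for all sufficiently large $k$.
\item No target has a trap if each pair of surfaces that meet in $\F$ is of one of these types:
\begin{enumerate}[label=\textup{(\roman*)},topsep=2pt,itemsep=1pt]
\item two balls, or a ball and the wall;
\item a right-angle joint;
\item a cylinder and a ball of radius $\rho$, with $d=0$ or $d^2+(d+r)^2\le\rho^2$;
\item a cylinder and the wall, with $d=0$ or $(d^2r_0)^{2/3}+(d+r)^2\le r_0^2$.
\end{enumerate}
Here $r$ is the radius of the cylinder, and $d$ is the distance from its axis to the center of the ball or of the room.
\item For all targets outside a set of measure zero, the presence of a trap implies that $\varphi$ and $\psi$ have a second local minimum for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

The number $\delta$ in (a) exists by compactness. Condition (iv) holds, for example, when $d+r\le0.65\,r_0$. This section proves (a)--(c), and Section~\ref{sec:traps} proves (d).

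\subsection{Target and Boundary of \texorpdfstring{$\F$}{F}}

\begin{claim}
For every $k$, both potentials are admissible, have a non-degenerate minimum at $p_d$, and have no local minimum on $\partial\F$. Also $\nabla\varphi\ne0$ on $\partial\F$ away from the crease points.
\end{claim}

\begin{proof}
Both potentials equal $1$ where $\beta=0$ and are smaller in $\intr\F$, which is dense in $\F$. Near $p_d$ each has the form $g\gamma_d$ with $g$ positive and $C^1$. Its gradient is $2g(p_d)w+O(\|w\|^2)$, so its Hessian at $p_d$ is $2g(p_d)I$. On $\partial\F$ we have $\nabla\varphi=-\nabla\beta/(k\gamma_d^k)$, which is nonzero when exactly one factor of $\beta$ vanishes.
\end{proof}

\textbf{Remark on creases:} Any $C^1$ function that is constant on $\partial\F$ has zero gradient at a transversal crease point, since the gradient is parallel to both normals. For this reason~\cite[Claim~3.2]{LR} replaces $\beta_i\beta_j$ by the Rvachev function $R(\beta_i,\beta_j)=\beta_i+\beta_j-(\beta_i^p+\beta_j^p)^{1/p}$, $p>1$. That function is not differentiable at such a point, but by homogeneity its one-sided derivative along an inward vector $z$ is $R(2n_i\cdot z,2n_j\cdot z)>0$. The interior analysis in~\cite{LR} concerns the product, and so does ours.\hfill$\circ$

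\medskip
The next claim is the inequality on which everything else rests. On the surface of an obstacle, it says that the target lies outside the ball of radius $r_i$ about $\pi_i(x)$.

\begin{claim}
\label{cl:key}
If $\beta_i(x)<\beta_i(p_d)$, then
\begin{equation}
n_i\cdot w<\tfrac12\gamma_d\quad\text{when } i\ge1,\qquad\quad n_i\cdot w<-\tfrac12\gamma_d\quad\text{when } i=0 .
\label{eq:key}
\end{equation}
Hence, if $w=\mu_in_i+\mu_jn_j$ with $\mu_i,\mu_j\ge0$ at a crease point of surfaces $i$ and $j$, then
\begin{equation}
\mu_i+\mu_j>2\quad\text{when } i,j\ge1,\qquad\quad \mu_i>2+\mu_0\quad\text{when } j=0 .
\label{eq:sum}
\end{equation}
\end{claim}

\begin{proof}
For $i\ge1$ we have $p_d-\pi_i(x)=n_i-w$, so
\begin{equation*}
\beta_i(p_d)\le\|n_i-w\|^2-r_i^2=\beta_i(x)-2n_i\cdot w+\gamma_d .
\end{equation*}
For the wall, $\beta_0(p_d)=\beta_0(x)-2n_0\cdot w-\gamma_d$. This proves~\eqref{eq:key}. Taking the inner product of $w=\mu_in_i+\mu_jn_j$ with $w\ne0$ gives~\eqref{eq:sum}.
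\end{proof}

\subsection{Interior of \texorpdfstring{$\F$}{F} Away from Intersections}

\begin{claim}
\label{cl:single}
Let $0<\delta\le\min_i\beta_i(p_d)$ and let $k$ satisfy~\eqref{eq:k}. Every interior critical point $x\ne p_d$ at which at most one $\beta_i$ is below $\delta$ is a non-degenerate saddle.
\end{claim}

\begin{proof}
Put $\epsilon=(m+1)L^4/(k\delta^2)\le\frac17$, and note that $\delta\le r_0^2\le L^2$. An index with $\beta_j\ge\delta$ has $\lambda_j\le\gamma_d/(k\delta)$. All such indices together therefore contribute at most $\epsilon\|w\|$ to~\eqref{eq:grad}, and at most $3\epsilon$ in operator norm to~\eqref{eq:hess}. Since $\epsilon<1$, there must be an index with $\beta_i<\delta$, and for it
\begin{equation}
\|w-\lambda_in_i\|\le\epsilon\|w\| .
\label{eq:close}
\end{equation}
Thus $\lambda_i\,n_i\cdot w\ge(1-\epsilon)\gamma_d$. By~\eqref{eq:key}, $i\ne0$ and $\lambda_i>2-2\epsilon$.

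The norm of $\hat w\hat w^T-\hat n_i\hat n_i^T$ is the sine of the angle between $w$ and $n_i$, which is at most $\epsilon$ by~\eqref{eq:close}. So $H$ is within $5\epsilon$ of the symmetric matrix
\begin{equation*}
I-2\hat n_i\hat n_i^T+\lambda_i\Big(\frac{2n_in_i^T}{\beta_i}-P_i\Big).
\end{equation*}
Since $P_in_i=n_i$ and $\|n_i\|^2=\beta_i+r_i^2$, this matrix has eigenvalue $\lambda_i-1+2\lambda_ir_i^2/\beta_i$ along $n_i$. On $n_i^\perp$ its eigenvalues are $1-\lambda_i$ twice for a ball or cap, and $1-\lambda_i$ and $1$ for a barrel. Both signs occur, and each eigenvalue has absolute value greater than $1-2\epsilon\ge5\epsilon$. Hence $H$ is nonsingular and has the same signature.
\end{proof}

This completes the proof of part (a).

\subsection{Pairwise Intersections}

\begin{claim}
\label{cl:list}
Intersections of types \textup{(i)--(iv)} carry no traps.
\end{claim}

\begin{proof}
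Suppose that $w=\mu_in_i+\mu_jn_j$ with $\mu_i,\mu_j\ge0$ at a transversal crease point $x$. We need $\mu_i\kappa_i+\mu_j\kappa_j>1$. By~\eqref{eq:sum} and $\kappa_0=-1$, it suffices to show
\begin{equation}
\kappa_i,\kappa_j\ge\frac12\quad\text{when } i,j\ge1,\qquad\quad \kappa_i\ge\frac{1+\mu_0}{2+\mu_0}\quad\text{when } j=0 .
\label{eq:kappa}
\end{equation}
Balls and caps have $\kappa=1$, which settles (i). It remains to consider a barrel $i$, for which $\kappa_i=1-(u\cdot v_i)^2$.

In type (ii), put the origin where the cores meet, so that $n_i=x-av_i$ and $n_j=x-bv_j$. With $r$ the common radius, $\|x\|^2=r^2+a^2$. Also $\|x\|^2\ge r^2+b^2$, because $0\in S_j$ gives $n_j\cdot bv_j\ge0$. So $|b|\le|a|$, and $a\ne0$ by transversality. Since $u\perp av_i-bv_j$, we get $|u\cdot v_i|\le|u\cdot v_j|$. As $v_i\perp v_j$, this gives $\kappa_i\ge\frac12$.

In types (iii) and (iv), let $c$ and $\rho$ be the center and radius of the sphere. Write $x-c=hv_i+y+n_i$ with $y\perp v_i$ and $\|y\|=d$. Then $h^2\ge\rho^2-(d+r)^2$, so $h^2\ge d^2$ in (iii) and $|h|^3\ge d^2r_0$ in (iv). In particular $h\ne0$, since otherwise $d=0$ and the normals are parallel. From $u\perp hv_i+y$ we get
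\begin{equation*}
h^2(1-\kappa_i)\le d^2\kappa_i .
\end{equation*}
In (iii) this gives $\kappa_i\ge\frac12$. In (iv), $p_d=(1+\mu_0)x-\mu_in_i$, so $(1+\mu_0)|h|=|p_d\cdot v_i|\le r_0$. Hence $(1+\mu_0)d^2\le h^2$ and $(1+\mu_0)(1-\kappa_i)\le\kappa_i$, which is~\eqref{eq:kappa}.
\end{proof}

This proves part (c). For part (b), suppose that polarity fails for infinitely many $k$. For each such $k$, choose an interior critical point $x=x_k\ne p_d$, and pieces containing it, for which $H$ is singular or is not indefinite. We pass to subsequences freely. So assume that the pieces do not depend on $k$ and that $x_k\to x^*$. Stars denote values at $x^*$.

By Claim~\ref{cl:single} with a small fixed $\delta$, the limit $x^*$ is a crease point, say of surfaces $i$ and $j$. All other indices contribute $O(1/k)$ to~\eqref{eq:grad} and~\eqref{eq:hess}. Thus
\begin{equation}
w=\lambda_in_i+\lambda_jn_j+O(1/k).
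\label{eq:two}
\end{equation}
The inner product with an inward vector at $x^*$ shows that $\lambda_i$ and $\lambda_j$ are bounded. Let them converge to $\mu_i$ and $\mu_j$. Then $w^*=\mu_in_i^*+\mu_jn_j^*$, so~\eqref{eq:sum} holds. Put $A=I-\mu_iP_i-\mu_jP_j$. For any vectors $z_k\to z$, Eq.~\eqref{eq:hess} gives
\begin{equation}
z_k^THz_k=z^TAz-2(\hat w^*\cdot z)^2+\frac{2k}{\gamma_d}\Big[(\lambda_in_i\cdot z_k)^2+(\lambda_jn_j\cdot z_k)^2\Big]+o(1).
\label{eq:form}
\end{equation}
Two facts can be read off:
\begin{itemize}[topsep=2pt,itemsep=2pt]
\item[(N)] If $n_i\cdot z_k$ and $n_j\cdot z_k$ are $O(1/k)$, then $z\perp w^*$ and $z_k^THz_k\to z^TAz$.
\item[(P)] If $z_k^THz_k\le0$, then the bracket tends to $0$. So $z$ is orthogonal to $\mu_in_i^*$, $\mu_jn_j^*$ and $w^*$, and $z^TAz\le0$.
\end{itemize}
By (P) with $z_k=w^*$, the matrix $H$ has a positive eigenvalue for large $k$. If it also has a negative one, then by our choice it is singular, so its quadratic form is nonpositive on a plane. Let these planes converge. By (P) their limit is $(w^*)^\perp$. Hence:
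\begin{itemize}[topsep=2pt]
\item[(S)] If $H$ has a negative eigenvalue for large $k$, then every $z\perp w^*$ is a limit of vectors $z_k$ with $z_k^THz_k\le0$.
\end{itemize}
In the next two proofs, finding a negative eigenvalue is all that is needed to exclude local minima, which is what~\cite[Claim~3.6]{LR} asserts. The last paragraph of each proof adds non-degeneracy.

\begin{claim}
\label{cl:trans}
If $x^*$ is transversal, then it is a trap.
\end{claim}

\begin{proof}
Suppose not. Then $u^TAu=1-\mu_i\kappa_i-\mu_j\kappa_j<0$. By (N) with $z_k=n_i\times n_j$, the matrix $H$ has a negative eigenvalue.

By (S) and (P), both $\mu_in_i^*$ and $\mu_jn_j^*$ are multiples of $w^*$, and $z^TAz\le0$ for all $z\perp w^*$. By transversality one multiplier vanishes, say $\mu_j=0$. Then~\eqref{eq:sum} gives $i\ne0$ and $\mu_i>2$. On a barrel we would have $v_i\perp w^*$ and $v_i^TAv_i=1$, so in fact $P_i=I$. Let $\xi=x_k-x^*$. For $l=i,j$, the function $\beta_l$ is quadratic on its piece and vanishes at $x^*$, so
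\begin{equation*}
2n_l^*\cdot\xi=\beta_l-\xi^TP_l\xi,\qquad 2n_l\cdot\xi=\beta_l+\xi^TP_l\xi .
\end{equation*}
Compute $2w\cdot\xi$ first from $w=\mu_in_i^*+\xi$ and then from~\eqref{eq:two}, using $\lambda_l\beta_l=\gamma_d/k$:
\begin{equation*}
\frac{\gamma_d^*+o(1)}{k}+(2-\mu_i)\|\xi\|^2=2w\cdot\xi=\frac{2\gamma_d^*+o(1)}{k}+(\mu_i+o(1))\|\xi\|^2 .
\end{equation*}
The right side exceeds the left for large $k$, a contradiction.
\end{proof}

\begin{claim}
\label{cl:joint}
The point $x^*$ is transversal.
\end{claim}

\begin{proof}
Suppose not. Then the two surfaces form a right-angle joint. Put the origin where the cores meet, and write $n_i=x-av_i$ and $n_j=x-bv_j$. The vectors $n_i^*$ and $n_j^*$ are parallel, have equal length, and are not opposite, because an inward vector exists. So they are equal. Hence $a,b\to0$, and $w^*$ and $p_d$ are multiples of $x^*$.

On a cap, $a$ is constant and therefore $0$. On the barrel, $a=x\cdot v_i$, so $v_i$ is orthogonal to $x^*$ and $p_d$, and the $v_i$-component of~\eqref{eq:two} reads $a=\lambda_ja+O(1/k)$. The same applies to $b$. In all cases,
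\begin{equation}
(1-\lambda_j)a=O(1/k),\qquad(1-\lambda_i)b=O(1/k),\qquad \frac{\gamma_d}{\lambda_j}-\frac{\gamma_d}{\lambda_i}=k(\beta_j-\beta_i)=k(a^2-b^2).
\label{eq:joint}
\end{equation}
By~\eqref{eq:sum} we may assume $\mu_i>1$, so that $b=O(1/k)$.

Suppose $\mu_j\ne1$. Then~\eqref{eq:joint} gives $a=O(1/k)$ and $\mu_j=\mu_i$. Since $P_i+P_j\succeq I$, the matrix $A$ is negative definite. Since $n_j-n_i=O(1/k)$, fact (N) shows that $H$ is negative definite on $n_i^\perp$ for large $k$. So $H$ has two negative eigenvalues and one positive eigenvalue, contrary to our choice.

Suppose $\mu_j=1$. Then $ka^2$ has a positive limit. So piece $i$ is the barrel, and $(n_j-n_i)/a\to v_i$. Unit vectors orthogonal to both $n_i$ and $n_j$ therefore have a limit $z\perp v_i$, and $z^TAz\le1-\mu_i<0$. By (N), $H$ has a negative eigenvalue.

Now (S) gives $z_k\to v_i$ with $z_k^THz_k\le0$. As $v_i^TAv_i=1-\mu_j=0$, Eq.~\eqref{eq:form} forces $\sqrt k\,n_i\cdot z_k\to0$ and $\sqrt k\,n_j\cdot z_k\to0$. Their difference is $\sqrt k\,a\,(1+o(1))$, which does not tend to $0$. This is a contradiction.
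\end{proof}

By Claims~\ref{cl:trans} and~\ref{cl:joint}, failure of polarity for infinitely many $k$ produces a trap. This proves part (b).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Environments with Traps}
\label{sec:traps}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Nothing above depends on this section, which shows that the hypothesis in (b) cannot be removed. Call a trap \emph{strict} if the three inequalities in~\eqref{eq:trap} are strict for every choice of pieces.

\subsection{Necessity of the Trap Condition}

\begin{claim}
\label{cl:strict}
If $p_d$ has a strict trap $x$, then $\varphi$ and $\psi$ have a local minimum other than $p_d$ for all sufficiently large $k$.
\end{claim}

\begin{proof}
For $y=x+\xi$ near $x$, the pieces containing $y$ also contain $x$. With $A=I-\mu_iP_i-\mu_jP_j$ for those pieces,
\begin{equation*}
\gamma_d(y)-\gamma_d(x)=\mu_i\beta_i(y)+\mu_j\beta_j(y)+\xi^TA\xi .
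\end{equation*}
Suppose that points $y\in\F\setminus\{x\}$ with $\gamma_d(y)\le\gamma_d(x)$ tend to $x$. Then $\beta_i(y)$ and $\beta_j(y)$ are $O(\|\xi\|^2)$, so $\xi/\|\xi\|$ accumulates only at $\pm u$. Hence $\xi^TA\xi>0$ eventually, which contradicts the identity. So $x$ is a strict local minimum of $\gamma_d$ on $\F$.

We can therefore choose a closed ball $B$ about $x$ that omits $p_d$, and a point $y\in B\cap\intr\F$ with $\gamma_d(y)<\min_{\F\cap\partial B}\gamma_d$. Since $f=k\log\gamma_d-\log\beta$ and $\beta$ is bounded above on $\F$, for large $k$ the value $f(y)$ is below every value of $f$ on $\partial B\cap\intr\F$. Also $f\to\infty$ at $\partial\F$. So $f$ attains its minimum over $B\cap\intr\F$ at an interior point of $B$.
\end{proof}

\begin{claim}
The targets that have a non-strict trap form a set of measure zero.
\end{claim}

\begin{proof}
The transversal crease points of surfaces $i$ and $j$ form a one-dimensional $C^1$ manifold $\Gamma$. The numbers $\kappa_i,\kappa_j$ depend on the choice of pieces only where $\Gamma$ crosses a seam plane transversally, which happens at countably many points. At any other $x\in\Gamma$, a non-strict trap has $(\mu_i,\mu_j)$ on one of at most three lines. By Fubini's theorem, the triples $(x,\mu_i,\mu_j)$ of non-strict traps form a null subset of $\Gamma\times\mathbb{R}^2$. The target $p_d=x-\mu_in_i-\mu_jn_j$ is a locally Lipschitz function on this three-dimensional manifold, so the image of that subset is null.
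\end{proof}

These two claims prove part (d) and complete the proof of the theorem.

\subsection{A Ball Meeting a Cylinder}
Let $r_0=5$. Obstacle 1 is the cylinder of radius $1$ with core from $(0,0,-3)$ to $(0,0,3)$. Obstacle 2 is the ball of radius $1$ centered at $(1,1,0)$. Neither touches the wall, and the ball meets the cylinder only on its barrel. Parallel normals would put the center of the ball at distance $0$ or $2$ from the axis, so the workspace is valid.

Take $p_d=(-2,\frac12,0)$ and $x=(1,0,0)$. Then
\begin{equation*}
n_1=(1,0,0),\qquad n_2=(0,-1,0),\qquad u=(0,0,1),\qquad w=3n_1+\tfrac12n_2 .
\end{equation*}
Here $\kappa_1=0$ and $\kappa_2=1$, so $\mu_1\kappa_1+\mu_2\kappa_2=\frac12$ and $x$ is a strict trap. The proof of Claim~\ref{cl:strict} gives spurious minima arbitrarily near $x$ for large $k$, contrary to~\cite[Claim~3.6]{LR}. The proof of that claim uses $D^2\beta_i=2I$ for both obstacles, which omits the term $-2v_iv_i^T$ on a barrel.

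\subsection{A Single Full Cylinder}
Let $r_0=9$, and let the only obstacle be the cylinder of radius $1$ whose axis passes through $(5,6,0)$ in the direction $(0,0,1)$. Since $\sqrt{61}+1<9$, it meets the wall transversally in two separate curves. It is a full cylinder with two anchors in the sense of~\cite[Section~2]{LR}.

Take $p_d=(2,7,\frac72)$, for which $\beta_0(p_d)=\frac{63}{4}$ and $\beta_1(p_d)=9$, and take $x=(6,6,3)$. Then
\begin{equation*}
n_1=(1,0,0),\qquad n_0=-(6,6,3),\qquad u=\tfrac1{\sqrt5}(0,1,-2),\qquad w=(4,-1,-\tfrac12)=5n_1+\tfrac16n_0 .
\end{equation*}
Here $\kappa_1=\frac15$ and $\kappa_0=-1$, so $\mu_1\kappa_1+\mu_0\kappa_0=\frac56$. Thus $x$ is a strict trap, and there is a spurious minimum for all large $k$. A cylinder anchored in the wall therefore cannot be treated as a disjoint obstacle.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:concl}
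%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Viewed as logarithmic barriers, the potentials of~\cite{LR} are controlled by the inequality~\eqref{eq:key}. For obstacles disjoint from each other and from the wall, it determines the signature of the Hessian and gives the threshold~\eqref{eq:k}. In a valid workspace with intersections, traps are the only obstruction to polarity for large $k$, and the same inequality excludes them for types (i)--(iv).

Two points are left open. The threshold in part (b) comes from compactness and is not explicit. The theorem also does not decide the null set of targets that have traps but no strict trap.

\end{document}
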